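# Undecidability of Structural Controllability on Colored Graphs for Bilinear Systems over GL⁺(n) with One Controlled Self-Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the structural accessibility conditions of Wang, Li, Li, Petersen and Shi for bilinear systems over $\mathrm{GL}^+(n)$ can be strengthened to controllability. In their setting, the drift is a combination of given base matrices with nonzero coefficients, and the controlled terms are spanned by matrix units. First, we prove that structural controllability is undecidable even when the only controlled term is $E_{11}$ and the drift pattern is an arc-colored digraph, in which arcs of one color share one free weight. With integer base matrices, the problem is undecidable on one fixed pair of drift and controlled graphs. Next, we show that the weight ratios needed to control a colored pattern have no computable bound. Finally, for rational base matrices, we classify the controlled graphs up to isolated nodes. The problem is equivalent to the halting problem if the controlled graph is a nonempty set of self-loops, and it is solvable in randomized polynomial time otherwise.

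## 1 Introduction

The links of a networked system are usually known better than their weights. Lin [3] showed that the links of a linear system determine whether some choice of weights makes it controllable, and in that case almost every choice does. Graph conditions have since been found for classes of systems with linearly dependent weights [4]. Equalities among weights, recorded by coloring the links, have been studied for strong structural controllability [5].

A parallel theory exists for bilinear systems. Tsopelakos, Belabbas and Gharesifard [6] classified driftless zero patterns. Wang, Li, Li, Petersen and Shi [1, 2] treated systems with drift by means of a drift graph and a controlled graph. Their conditions give controllability over the compact groups $\mathrm{SO}(n)$ and $\mathrm{SU}(n)$, but only accessibility over $\mathrm{GL}^+(n)$. The paper [1] closes by proposing necessary and sufficient conditions and a complexity analysis as future work.

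Over a noncompact group, the Lie algebra rank condition does not imply controllability. Classical sufficient conditions such as [8] require a controlled term with distinct eigenvalues. The semigroup theory of San Martin and Tonelli [9] led Castelani, Cossich, Santana and Viscovini [10] to an exact criterion over $\mathrm{SL}(n)$, in terms of invariant cones in exterior powers.

On the computational side, Sontag [12] and Kawski [13] proved NP-hardness of controllability for classes of nonlinear systems. Undecidability is known for the existence of a common invariant cone of several integer matrices [14] and for matrix-exponential equations [15]. These results do not cover the framework of [1], where each controlled base element is a single matrix entry.

In this paper, we prove that no algorithmically checkable condition characterizes structural controllability over $\mathrm{GL}^+(n)$ in that framework. This holds with one input acting on one diagonal entry, and with a drift specified by an arc-colored digraph that carries no numerical data. The constructed systems are all structurally accessible. We also identify the controlled graphs responsible: undecidability occurs exactly when all controlled arcs are self-loops.

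The proof uses the cone criterion of [9, 10] and Richardson's method of turning Diophantine equations into inequalities [16], with $\pi$ eliminated in the spirit of [17]. The new part is a colored digraph that has an invariant cone for all weights if the equation is unsolvable. If the equation is solvable, suitable weights destroy the cones in all $n-1$ exterior powers at once.

Section 2 collects facts on graphs and cones, and Section 3 defines the problem. Section 4 states the results with examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries on Graphs and Cones

### 2.1 Arc-colored Digraph

An arc $(i,j)$ of a digraph is a *self-loop* if $i=j$, and an *ordinary arc* otherwise. An *arc-colored digraph* assigns one color to each arc. We regard the colors as real variables, collected in a vector $z$. The matrix $F(z)$ of the digraph has the color of $(i,j)$ as its $(i,j)$ entry, and has zeros where there is no arc.

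A *gadget* is an arc-colored digraph without self-loops, with a start node and an end node that may coincide. Its *function* is the (start, end) entry of $e^{F(z)}$. We use two basic gadgets.

- A directed path with colors $z_1,\dots,z_\nu$ has the function $z_1\cdots z_\nu/\nu!$. Here $\nu\ge0$ and colors may repeat.
- A directed two-cycle with colors $v,w$, starting and ending at the same node, has the function
$$\chi(v,w)=\sum_{j\ge0}\frac{(vw)^j}{(2j)!}=\begin{cases}\cosh\sqrt{vw},&vw\ge0,\\ \cos\sqrt{-vw},&vw<0.\end{cases}$$

Note that $\chi\ge-1$ and $\chi(v,v)=\cosh v$.

The *Cartesian product* of two gadgets has the matrix $F_1\otimes I+I\otimes F_2$, with the start nodes paired and the end nodes paired. The two summands have disjoint supports, so this is again a gadget. Its function is the product of the two functions.

### 2.2 Cones in Exterior Powers

A *proper cone* in a finite-dimensional real space is a closed convex cone that spans the space and contains no line. We use two forms of the Perron–Frobenius theorem for a proper cone $\mathcal C$.

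**(PF1)** [19] If $M\mathcal C\subseteq\mathcal C$, then the spectral radius of $M$ is an eigenvalue of $M$.

**(PF2)** [20] If $e^{tM}\mathcal C\subseteq\mathcal C$ for all $t\ge0$, then the largest real part of an eigenvalue of $M$ is itself an eigenvalue. It has a right eigenvector in $\mathcal C$ and a left eigenvector that is nonnegative on $\mathcal C$.

We write $\Lambda^kX$ for the action of $X$ on the exterior power $\Lambda^k\mathbb R^n$, and define $M^{[k]}$ by $\Lambda^ke^{tM}=e^{tM^{[k]}}$. With multiplicities, the eigenvalues of $M^{[k]}$ are the sums of $k$ eigenvalues of $M$ with distinct indices. Those of $\Lambda^kX$ are the corresponding products. The action of $\mathrm{GL}^+(n)$ on $\Lambda^k\mathbb R^n$ is irreducible.

## 3 Problem Definition

### 3.1 Bilinear Control Systems over GL⁺(n)

Let $\mathrm{GL}^+(n)$, $n\ge2$, be the group of real $n\times n$ matrices with positive determinant. Consider
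$$\dot X(t)=\Big(\mathsf B_0+\sum_{i=1}^m u_i(t)\mathsf B_i\Big)X(t),\qquad X(0)=I,\tag{1}$$
with piecewise continuous real inputs. The states reached at times $t\ge0$ form a semigroup $\mathcal R(I)$.

The system is *accessible* if $\mathcal R(I)$ has nonempty interior, and *controllable* if $\mathcal R(I)=\mathrm{GL}^+(n)$. It is accessible exactly when $\mathsf B_0,\dots,\mathsf B_m$ generate the Lie algebra $\mathfrak{gl}(n)$ [7].

### 3.2 Zero Patterns

Let $E_{ij}=e_ie_j^\top$. Following [1], a pair of zero patterns is given by a set $\mathfrak g_\alpha$ of $d$ base matrices $A_s$ and a nonempty set $\mathfrak g_\beta$ of matrix units $E_{ij}$. A *drift* is an element of the rigid pattern
$$\Sigma_{\rm r}(\mathfrak g_\alpha)=\Big\{\sum_s l_sA_s:\ l_s\in\mathbb R\setminus\{0\}\Big\}.$$
The *drift graph* has the arc $(i,j)$ when some $A_s$ has a nonzero $(i,j)$ entry. The *controlled graph* has the arc $(i,j)$ when $E_{ij}\in\mathfrak g_\beta$.

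**Definition 1.** The set $\mathfrak g_\alpha$ is a *colored pattern* if its elements are nonzero $0/1$ matrices with pairwise disjoint supports.

A colored pattern is thus an arc-colored digraph, and a drift assigns a nonzero weight to each color.

### 3.3 Structural Controllability

**Definition 2** ([1]). The pair $(\mathfrak g_\alpha,\mathfrak g_\beta)$ is *structurally controllable (accessible)* if (1) is controllable (accessible) for some drift $\mathsf B_0$, some $m\ge1$ and some $\mathsf B_1,\dots,\mathsf B_m\in\operatorname{span}\mathfrak g_\beta$.

The set $\mathcal R(I)$ is largest when the controlled terms are all the elements of $\mathfrak g_\beta$. We always make this choice, and call a drift controllable (accessible) when the resulting system is.

## 4 Main Results

### 4.1 Undecidability with Controlled Self-Loops

By Matiyasevich's theorem [21], every recursively enumerable set of positive integers has the form $\{\gamma:\ U(\gamma,y)=0\text{ for some }y\in\mathbb Z^q\}$ for an integer polynomial $U$. In particular, the existence of an integer zero is undecidable.

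**Theorem 1.** *Fix $r\ge1$ and let $\mathfrak g_\beta=\{E_{11},\dots,E_{rr}\}$. From any $p\in\mathbb Z[y_1,\dots,y_q]$ one can compute an integer $n$ and a colored pattern $\mathfrak g_\alpha\subset\mathfrak{gl}(n)$ with the following properties.*

*(i) The pair $(\mathfrak g_\alpha,\mathfrak g_\beta)$ is structurally accessible.*

*(ii) If $p$ has an integer zero, the pair is structurally controllable on $\mathrm{GL}^+(n)$.*

*(iii) If $p$ has no integer zero, then $[X(t)]_{11}>0$ for all drifts, all inputs and all $t\ge0$.*

*Hence structural controllability of colored patterns is undecidable, already for $\mathfrak g_\beta=\{E_{11}\}$.*

In case (iii), the vector $e_1$ cannot be steered to $-e_1$. The undecidability therefore also holds for the induced systems on $\mathbb R^n\setminus\{0\}$.

If integer entries are allowed, both graphs can be fixed in advance.

**Theorem 2.** *Let $\mathfrak g_\beta=\{E_{11}\}$. There are integers $n,d$ and a digraph $\mathcal G$ on $n$ nodes such that structural controllability is undecidable among sets $\mathfrak g_\alpha$ of $d$ nonnegative integer matrices with drift graph $\mathcal G$. Only one row of one base matrix needs to vary.*

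### 4.2 The Set of Controllable Drifts

If one drift is accessible, then almost all are. Controllability behaves differently.

**Example 1.** Let $n=2$, $\mathfrak g_\alpha=\{E_{12},E_{21}\}$ and $\mathfrak g_\beta=\{E_{11}\}$. Every drift is accessible, and $x=[X]_{11}$ satisfies
$$\dot x(t)=u(t)x(t)+l_1l_2\int_0^t x(s)\,ds.$$
If $l_1l_2>0$, then $x$ stays positive. If $l_1l_2<0$, the drift has nonreal eigenvalues, so it is controllable by (PF2) and Proposition 1 below. Thus half of the drifts are controllable. If the two arcs are given the same color, none is. $\square$

In general, the controllable drifts can be far rarer.

**Theorem 3.** *Let $\mathfrak g_\beta=\{E_{11}\}$, and let $\varphi$ be any computable function with positive integer values. For some $n$, there is a structurally controllable colored pattern on $n$ nodes such that:*

*(i) every controllable drift satisfies $\max_s|l_s|/\min_s|l_s|>\varphi(n)$;*

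*(ii) a drift with independent standard Gaussian coefficients is controllable with probability less than $1/\varphi(n)$.*

### 4.3 Classification of Controlled Graphs

The following proposition adapts the criterion of [9, 10] from $\mathrm{SL}(n)$ to $\mathrm{GL}^+(n)$. We include a proof for completeness.

**Proposition 1.** *Suppose the controlled graph has a self-loop, and the drift $A$ is accessible but not controllable. Then for some $1\le k\le n-1$, a proper cone in $\Lambda^k\mathbb R^n$ is invariant under $\Lambda^ke^{tA}$ and $\Lambda^ke^{uE}$ for all $t\ge0$, $u\in\mathbb R$ and $E\in\mathfrak g_\beta$.*

For a fixed digraph $\mathcal H$ with at least one arc, let $\mathrm{SC}(\mathcal H)$ be the following problem. The input consists of $n$ and rational base matrices $\mathfrak g_\alpha\subset\mathfrak{gl}(n)$. The controlled graph is $\mathcal H$ together with isolated nodes. One must decide structural controllability.

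**Theorem 4.** *For rational base matrices, structural accessibility is decidable in randomized polynomial time. Moreover:*

*(i) If $\mathcal H$ has no self-loop, no instance of $\mathrm{SC}(\mathcal H)$ is structurally controllable.*

*(ii) If $\mathcal H$ has a self-loop and an ordinary arc, structural controllability coincides with structural accessibility.*

*(iii) If $\mathcal H$ has only self-loops, $\mathrm{SC}(\mathcal H)$ is many-one equivalent to the halting problem.*

Parts (i) and (ii) are included to locate the boundary. Part (ii) follows quickly from the known cone criterion, and [11] has a related result for semigroups containing a root subgroup $\mathrm{SL}(2)$. These two parts show that the hypotheses of [1, Theorem 2] already give structural controllability. Those of [1, Theorem 3] give it exactly when the controlled graph has a self-loop. By part (iii), no decidable criterion extends these conclusions to all controlled graphs.

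**Example 2.** Let $n=3$, $\mathfrak g_\alpha=\{E_{12},E_{23},E_{31}\}$ and $\mathfrak g_\beta=\{E_{11}\}$. Lemma 2 in the Appendix applies with $g(t)=l_1l_2l_3t$, and shows that every drift $A$ is accessible. It also gives $[X]_{11}>0$ when $l_1l_2l_3>0$. When $l_1l_2l_3<0$, the same argument applies to $X^{-\top}$, whose drift is $-A^\top$. So no drift is controllable. After $E_{21}$ is added to $\mathfrak g_\beta$, the pair is structurally controllable by Theorem 4(ii). $\square$

## 5 Conclusions

For the zero patterns of [1] over $\mathrm{GL}^+(n)$, accessibility upgrades to controllability when the controlled graph has both a self-loop and an ordinary arc. With self-loops alone, structural controllability is undecidable even for colored patterns.

The construction uses shared weights and several parameters. With only controlled self-loops, it leaves open the case of independent drift entries and the case of a single base matrix. The latter involves the sign of a one-variable exponential polynomial, as in the continuous Skolem–Pisot problem [23].

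## Appendix

### A. Proof of Proposition 1

In this part, the eigenvalues $\lambda_i(g)$ are ordered by decreasing modulus. The next lemma and the use of flags in its proof come from the theory in [9].

**Lemma 1.** *Let $T\subseteq\mathrm{GL}^+(n)$ be an open semigroup closed under positive scalar multiples. Suppose that for each $1\le k\le n-1$, some $g\in T$ has $|\lambda_k(g)|=|\lambda_{k+1}(g)|$. Then $I\in T$.*

*Proof. Step 1.* Fix $k$ and such a $g$. Perturb the $2\times2$ diagonal blocks of its real Schur form, keeping their determinants, so that all eigenvalues have arguments in $\pi\mathbb Q$. A power of the result lies in $T$ and has positive eigenvalues with $\lambda_k=\lambda_{k+1}=:\lambda$.

Triangularize this power with decreasing diagonal. Its diagonal block in positions $k,k+1$ is a limit, as $m\to\infty$, of real matrices with eigenvalues $\lambda e^{\pm i\pi/m}$. Replace the block by such a matrix, separate the other diagonal entries slightly, and take the $2m$-th power. This gives a diagonalizable $h_k\in T$ with eigenvalues
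$$\mu_1>\dots>\mu_k=\mu_{k+1}>\dots>\mu_n>0.$$

*Step 2.* We show that $T$ is transitive on complete flags. Call a matrix *split* if its eigenvalues are positive and distinct. Its powers attract an open dense set of flags to the flag of its ordered eigenvectors.

Let $\mathcal M=\bigcap_x\overline{Tx}$, where $x$ runs over all flags. This set is closed and $T$-invariant, and it lies in every nonempty closed $T$-invariant set. Since each $Tx$ is open, $\mathcal M$ contains the attracting flag of every split element of $T$.

A *$k$-circle* is the set of flags that agree with a given flag in every dimension other than $k$. Small perturbations of $h_k$ on its two-dimensional eigenspace give split elements of $T$ whose attracting flags fill a $k$-circle. The union of the $k$-circles contained in $\mathcal M$ is therefore nonempty. It is also closed and $T$-invariant, so it equals $\mathcal M$.

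Any two flags have a common adapted basis, so adjacent transpositions join them by a chain of circles. Hence $\mathcal M$ contains all flags. Each $Tx$ is then dense and meets each open set $T^{-1}x'$, which proves transitivity.

*Step 3.* Fix a flag $x$. If $g$ fixes $x$, let $\delta(g)\in\mathbb R^n$ list the logarithms of the moduli of its diagonal entries in a basis adapted to $x$. The set $\Gamma=\{\delta(g):g\in T,\ gx=x\}$ is open and closed under addition. It is also invariant under translation by $\mathbb R\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

Take a split $h\in T$, and let $w$ be any ordering of the logarithms of its eigenvalues. Let $x'$ be the flag of the eigenvectors in that order. Choose $a,a'\in T$ with $ax=x'$ and $a'x'=x$. Then $\delta(a'h^ma)=mw+\delta(a'a)\in\Gamma$ for all $m\ge1$.

A linear functional that is nonnegative on $\Gamma$ must therefore vanish on $\mathbf 1$ and be nonnegative on every ordering $w$. The orderings sum to a multiple of $\mathbf 1$, and together with $\mathbf 1$ they span $\mathbb R^n$. So the functional is zero, and $0$ is interior to the convex hull of $\Gamma$. As $\Gamma$ is open, $0$ is a rational convex combination of rational points of $\Gamma$. Clearing denominators gives $0\in\Gamma$.

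Squaring an element with $\delta(g)=0$ gives a unipotent element of $T$. Perturb its consecutive $2\times2$ diagonal blocks as in Step 1, using different values of $m$. The eigenvalues become distinct roots of unity, so a power of the result is $I$. $\blacksquare$

We now prove the proposition. Let $S$ be the closure of $\mathcal R(I)$ in $\mathrm{GL}^+(n)$, let $T_0$ be the interior of $\mathcal R(I)$, and put $T=\mathbb R_{>0}T_0$.

The semigroup $S$ contains $e^{tA}$ for $t\ge0$, as well as $e^{uE}=\lim_{\epsilon\downarrow0}e^{\epsilon A+uE}$. Multiplication by $\mathcal R(I)$ on either side preserves $T_0$. Since $T_0$ is open, it follows that $ST_0\subseteq T_0$. The set $T_0$ is path connected, because translated trajectories join any $g,h\in T_0$ to $gh$ within $T_0$.

An open semigroup containing $I$ is the whole connected group. Suppose $I\in T$, so that $T=\mathrm{GL}^+(n)$. Let $Q$ be a signed permutation matrix of an $n$-cycle with $\det Q=1$. Then $aQ\in T_0$ for some $a>0$. For $E_{ii}\in\mathfrak g_\beta$ we obtain
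$$(e^{uE_{ii}}aQ)^{2n}=e^{2u}a^{2n}I\in T_0\qquad\text{for all }u\in\mathbb R.$$
Thus $I\in T_0$ and the drift is controllable, a contradiction.

By Lemma 1, there is a $k$ with $|\lambda_k(g)|>|\lambda_{k+1}(g)|$ for all $g\in T_0$. Then $\Lambda^kg$ has a simple real eigenvalue of strictly largest modulus. This eigenvalue is continuous in $g$ and positive when $g$ is the square of an element of $T_0$. It is therefore positive throughout $T_0$.

Fix $g\in T_0$ with dominant eigenvalue $\rho$. Then $(\rho^{-1}\Lambda^kg)^m\to v\phi$ for a vector $v$ and a functional $\phi$ with $\phi(v)=1$. For $s\in S$, each $\rho^{-m}\Lambda^k(sg^m)$ has its spectral radius as an eigenvalue. So does the rank-one limit $(\Lambda^ks)v\phi$, which means that $\phi((\Lambda^ks)v)\ge0$.

Let $\mathcal C$ be the closed convex cone generated by $(\Lambda^kS)v$. It is nonzero, $S$-invariant and contained in $\{\phi\ge0\}$. The subspaces $\mathcal C\cap(-\mathcal C)$ and $\mathcal C-\mathcal C$ are invariant under the group generated by $T_0$, which is $\mathrm{GL}^+(n)$. By irreducibility, $\mathcal C$ is proper. $\blacksquare$

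### B. Proof of Theorem 1

#### B.1 Auxiliary Lemmas

Write $\mathbb R^n=\mathbb R^r\oplus Z$ with $\dim Z=N\ge1$. Let $b,c\in Z$ and $l\ne0$, and let $F$ be an operator on $Z$, extended by zero. Consider
$$A=e_1c^\top+be_1^\top+l\sum_{i=2}^r(E_{1i}+E_{i1})+F,\qquad g(t)=c^\top e^{tF}b.\tag{2}$$
The triple $(F,b,c)$ is *minimal* if the vectors $F^jb$ span $Z$ and the rows $c^\top F^j$ span its dual. Equivalently, the Laplace transform of $g$ has $N$ poles, counted with order.

On the exterior algebra of $Z$, let $\varepsilon(v)$ be left multiplication by $v$, and let $\iota(\phi)$ be contraction with the functional $\phi$. Thus $\varepsilon(v)\iota(\phi)+\iota(\phi)\varepsilon(v)=\phi(v)I$. Let $U_t$ be the action of $e^{tF}$.

**Lemma 2.** *Let $A$ be as in (2), and let $\mathfrak g_\beta=\{E_{11},\dots,E_{rr}\}$.*

*(i) If $(F,b,c)$ is minimal, then $A$ is accessible.*

*(ii) If $g(t)\ge0$ for all $t\ge0$, then $[X(t)]_{11}>0$ along every trajectory.*

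*(iii) If $A$ is accessible but not controllable, there are $1\le k\le N$ and proper cones $\mathcal C_j\subset\Lambda^jZ$, for $j=k-1,k$, such that*
$$U_t\mathcal C_j\subseteq\mathcal C_j\ \ (t\ge0),\qquad \varepsilon(b)\mathcal C_{k-1}\subseteq\mathcal C_k,\qquad \iota(c^\top)\mathcal C_k\subseteq\mathcal C_{k-1}.\tag{3}$$

*Proof.* (i) The matrices $e_1c^\top$, $be_1^\top$, $F$, $E_{1i}$ and $E_{i1}$ $(2\le i\le r)$ lie in different joint eigenspaces of $\operatorname{ad}E_{11},\dots,\operatorname{ad}E_{rr}$. Hence each belongs to the system Lie algebra. Brackets with $F$ give all $e_1c^\top F^j$ and $F^jbe_1^\top$. By minimality, the algebra contains all $E_{1i}$ and $E_{i1}$ with $1\le i\le n$, and these generate $\mathfrak{gl}(n)$.

(ii) Put $x=[X]_{11}$. Solving for the other entries of the first column gives
$$\dot x(t)=u_1(t)x(t)+\int_0^t\Big(g(t-s)+l^2\sum_{i=2}^re^{\int_s^tu_i}\Big)x(s)\,ds,\qquad x(0)=1.$$
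The function $e^{-\int_0^tu_1}x(t)$ is nondecreasing up to the first zero of $x$. Therefore no such zero exists.

(iii) Take the cone $\mathcal C\subset\Lambda^{k_0}\mathbb R^n$ of Proposition 1. Let $\mathcal K$ be the set of operators mapping $\mathcal C$ into itself. It is closed under products, positive multiples and limits.

For $i\le r$, the operator $N_i=E_{ii}^{[k_0]}$ is a projection, and $(I-N_i)+e^uN_i\in\mathcal K$. Letting $u\to-\infty$, or rescaling and letting $u\to+\infty$, shows that $I-N_i$ and $N_i$ lie in $\mathcal K$. So $\mathcal K$ contains the projections onto the summands of
$$\Lambda^{k_0}\mathbb R^n=\bigoplus_{J\subseteq\{1,\dots,r\}}e_J\wedge\Lambda^{k_0-|J|}Z,$$
where $e_J$ is the wedge of the $e_i$ with $i\in J$. For each such projection $P$, the set $P\mathcal C=\mathcal C\cap\operatorname{im}P$ is a proper cone in its summand.

Put $\hat A=A^{[k_0]}$. For two different projections $P,P'$ and for $t\ge0$, the set $\mathcal K$ contains
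$$P'\hat AP=\lim_{\epsilon\downarrow0}\epsilon^{-1}P'e^{\epsilon\hat A}P,\qquad e^{tP\hat AP}P=\lim_{m\to\infty}(Pe^{t\hat A/m}P)^m.$$

Since $1\le k_0\le N+r-1$, we can choose $J\subseteq\{2,\dots,r\}$ with $1\le k:=k_0-|J|\le N$. Identify $e_J\wedge e_1\wedge\Lambda^{k-1}Z$ with $\Lambda^{k-1}Z$, and $e_J\wedge\Lambda^kZ$ with $\Lambda^kZ$. On these two summands, the diagonal blocks of $\hat A$ are $F^{[k-1]}$ and $F^{[k]}$. The off-diagonal blocks are $\varepsilon(b)$ and $\iota(c^\top)$. This gives (3). $\blacksquare$

The next lemma turns (3) into scalar inequalities. Its computation is a case of Wick's formula [18].

**Lemma 3.** *Assume (3), and let $j\in\{k-1,k\}$. Let $Z=Z_+\oplus Z_-$ be an $F$-invariant splitting with $\dim Z_+=j$. Suppose $\alpha=\operatorname{tr}(F|_{Z_+})$ is an algebraically simple eigenvalue of $F^{[j]}$ with maximal real part. Write $v=v_++v_-$ for the splitting of a vector, and put $g_\pm(t)=c^\top e^{tF}b_\pm$. Then*
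$$g_-(s)\ge0\ \ (s\ge0),\qquad g_-(1)g_-(0)+g_-(2)g_+(-1)\ge0\qquad\text{if }j=k-1,\tag{4}$$
$$g_+(-s)\ge0\ \ (s\ge0),\qquad g_+(-1)g_+(0)+g_+(-2)g_-(1)\ge0\qquad\text{if }j=k.\tag{5}$$

*Proof.* Let $\Omega$ span $\Lambda^jZ_+$. Let $\Omega^*$ be the functional with $\Omega^*(\Omega)=1$ that vanishes on wedges having a factor in $Z_-$. These are right and left eigenvectors for $\alpha$. By (PF2) and simplicity, after possibly changing both signs, $\Omega\in\mathcal C_j$ and $\Omega^*\ge0$ on $\mathcal C_j$. Hence $\langle O\rangle:=\Omega^*(O\Omega)\ge0$ for every operator $O$ preserving $\mathcal C_j$.

For vectors $v,w$ and functionals $\phi,\psi$, put $\Theta=w_-\wedge\iota(\psi)\Omega$. Direct computation gives
$$\iota(\psi)\varepsilon(w)\Omega=\psi(w_-)\Omega-\Theta,\qquad \varepsilon(w)\iota(\psi)\Omega=\psi(w_+)\Omega+\Theta,$$
$$\Omega^*(\Theta)=0,\qquad \Omega^*(\varepsilon(v)\iota(\phi)\Theta)=-\Omega^*(\iota(\phi)\varepsilon(v)\Theta)=\phi(w_-)\psi(v_+).$$
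Consequently $\langle\iota(\phi)\varepsilon(v)\rangle=\phi(v_-)$, $\langle\varepsilon(v)\iota(\phi)\rangle=\phi(v_+)$, and
$$\langle\iota(\phi)\varepsilon(v)\iota(\psi)\varepsilon(w)\rangle=\phi(v_-)\psi(w_-)+\phi(w_-)\psi(v_+),$$
$$\langle\varepsilon(v)\iota(\phi)\varepsilon(w)\iota(\psi)\rangle=\phi(v_+)\psi(w_+)+\phi(w_-)\psi(v_+).$$

Factors $U_t$ can be moved to the right and removed by the rules
$$U_t\varepsilon(v)=\varepsilon(e^{tF}v)U_t,\qquad U_t\iota(\phi)=\iota(\phi e^{-tF})U_t,\qquad U_t\Omega=e^{\alpha t}\Omega.$$

Abbreviate $\varepsilon=\varepsilon(b)$ and $\iota=\iota(c^\top)$. If $j=k-1$, the operators $\iota U_s\varepsilon$ and $\iota U_1\varepsilon U_1\iota\varepsilon$ preserve $\mathcal C_j$. Their values $\langle\cdot\rangle$ are the two expressions in (4), multiplied by $e^{\alpha s}$ and $e^{2\alpha}$ respectively. If $j=k$, the operators $\varepsilon U_s\iota$ and $\varepsilon U_1\iota U_1\varepsilon\iota$ give (5) in the same way. $\blacksquare$

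#### B.2 Encoding the Polynomial

Let $D\ge1$ bound the degree of $p$, and define the homogeneous integer polynomial
$$P(x_0,\dots,x_q)=(2x_0)^D\,p\Big(\frac{x_1-x_0}{2x_0},\dots,\frac{x_q-x_0}{2x_0}\Big).$$
Let the integer $L\ge1$ bound the sum of the moduli of its coefficients. Put $K=2^{D+1}DL$ and $R=(1+\sum_ix_i^2)^{1/2}$. For $\xi=(x_0,\dots,x_q,x_0',\dots,x_q')$, define
$$f(\xi)=K^2R^{2D}\Big(P(x)^2+\sum_{i=0}^q(x_i+x_i')^2+\sum_{i=0}^q\big(1+\chi(x_i,x_i')\big)\Big)+(x_0^2-9)(x_0^2-10).\tag{6}$$
Note that $f(-\xi)=f(\xi)$. The following lemma is a version of Richardson's argument [16].

**Lemma 4.** *If $p$ has an integer zero, then $f$ takes a negative value. Conversely, if $f(\xi)<0$, then all $x_ix_i'<0$, and $p$ has an integer zero $y$ with $|y_i|\le2|x_i/x_0|$ for $1\le i\le q$.*

*Proof.* Given an integer zero $y$, take $x_0=\pi$, $x_i=\pi(2y_i+1)$ and $x'=-x$. Then $f=(\pi^2-9)(\pi^2-10)<0$.

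Suppose $f(\xi)<0$. The terms in the large parentheses of (6) are nonnegative, and the last summand is at least $-1/4$. Hence $9<x_0^2<10$, and each of those terms is less than $\delta^2$, where $\delta=1/(2KR^D)\le1/8$.

In particular $\chi(x_i,x_i')<0$, so $x_ix_i'<0$. Put $\theta_i=\sqrt{-x_ix_i'}$. From $2\cos^2(\theta_i/2)<\delta^2$, the distance from $\theta_i$ to an odd multiple of $\pi$ is less than $\pi\delta/\sqrt2<3\delta$. Also $\theta_i$ lies between $|x_i|$ and $|x_i'|$, which differ by less than $\delta$. So there are odd integers $o_i$ with $|x_i-\pi o_i|<4\delta\le1/2$, and $o_0=\pm1$.

On the segment from $x$ to $\pi o$, all coordinates have modulus at most $2R$. Therefore
$$\pi^D|P(o)|\le|P(x)|+4\delta LD(2R)^{D-1}<\tfrac18+\tfrac12.$$
The integer $P(o)$ must vanish, so $y_i=(o_i-o_0)/(2o_0)$ defines an integer zero of $p$. Finally, $|y_i|\le|o_i|\le|x_i|/2\le2|x_i/x_0|$. $\blacksquare$

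#### B.3 Construction of the Colored Pattern

A *product* is a function
$$\frac{z_1\cdots z_\nu}{\nu!}\,\chi(v_1,w_1)\cdots\chi(v_h,w_h),$$
whose arguments are variables, not necessarily distinct. By Section 2.1, it is the function of a gadget with $(\nu+1)2^h$ nodes.

Its *exponents* are the $2^h$ numbers $\lambda=\pm\sqrt{v_1w_1}\pm\dots\pm\sqrt{v_hw_h}$. Each taken $\nu+1$ times, they are the eigenvalues of the gadget's matrix. When all variables are multiplied by $t$, the product becomes
$$2^{-h}\,\frac{z_1\cdots z_\nu}{\nu!}\,t^\nu\sum_\lambda e^{\lambda t}.\tag{7}$$

Expand (6) as a finite sum
$$f=\sum_j\sigma_ja_jf_j,\qquad\sigma_j=\pm1,\quad a_j\in\mathbb Z_{>0}.\tag{8}$$
Here each $f_j$ is a product in $\xi$ with monomial degree $\nu_j$ and at most one factor $\chi$, which has the form $\chi(x_i,x_i')$. The same product may occur for several $j$. For Theorem 1, we repeat terms so that all $a_j=1$. The argument below works for any positive $a_j$, as needed for Theorem 2.

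Let $H=\prod_{i=0}^q\cosh x_i\cosh x_i'$ and $M=2^{\max_j\nu_j+2q+2}$. Since $|\chi(v,w)|\le e^{(|v|+|w|)/2}$,
$$|f_j|\le\frac{\|\xi\|_1^{\nu_j}}{\nu_j!}e^{\|\xi\|_1/2}\le2^{\nu_j}e^{\|\xi\|_1}\le MH.$$

For each $j$, introduce new variables $v_j,w_j,\eta_{j1},\dots,\eta_{jM}$. If $\sigma_j=+1$, also introduce primed copies of them. Put
$$\chi_j=\chi(v_j,w_j),\qquad G_{ji}=H\cosh\eta_{ji},$$
$$\chi_j'=\chi(v_j',w_j'),\qquad G_{ji}'=H\cosh v_j\cosh w_j\cosh\eta_{ji}'.$$
Define $\Phi=\sum_ja_j\Phi_j$, where
$$\Phi_j=\begin{cases}f_j\chi_j+\sum_{i=1}^MG_{ji}(1+\chi_j),&\sigma_j=-1,\\[4pt] f_j\chi_j\chi_j'+\sum_{i=1}^MG_{ji}(1+\chi_j)+\sum_{i=1}^MG_{ji}'(1+\chi_j'),&\sigma_j=+1.\end{cases}$$
We call the first term of $\Phi_j$ a *core term*. Each term $G(1+\chi)$ is a *guard*, and it is the sum of the two products $G$ and $G\chi$.

Whenever $W\ge|a|$ and $\chi\ge-1$, we have
$$a\chi+W(1+\chi)=-a+(W+a)(1+\chi)\ge-a.$$
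Now $\sum_iG_{ji}\ge|f_j|$. Also $\sum_iG_{ji}'\ge|f_j\chi_j|$, because $|\chi(v,w)|\le\cosh v\cosh w$. If $\sigma_j=-1$, apply the inequality with $a=f_j$. If $\sigma_j=+1$, apply it first with $a=f_j\chi_j$ and then with $a=-f_j$. In both cases $\Phi_j\ge\sigma_jf_j$. Writing $z$ for the vector of all variables, including $\xi$, we obtain
$$\Phi(z)\ge f(\xi)\qquad\text{for all real }z.\tag{9}$$

Take one gadget for each product occurring in each $\Phi_j$. Let $F(z)=\sum_sz_sF_s$ be the $N\times N$ matrix of their disjoint union. Let $b$ be the indicator vector of the end nodes. Let $c$ equal $a_j$ at the start nodes belonging to $\Phi_j$, and zero elsewhere. Then
$$c^\top e^{tF(z)}b=\Phi(tz).$$
With $n=r+N$, let $\mathfrak g_\alpha$ consist of the matrices $F_s$, extended by zero, and
$$A_0=e_1c^\top+be_1^\top+\sum_{i=2}^r(E_{1i}+E_{i1}).$$
This set is computable from $p$, and it is a colored pattern when all $a_j=1$. Every drift $l_0A_0+F(z)$ has the form (2), with $g(t)=l_0^2\Phi(tz)$.

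#### B.4 Proof of (i) and (iii)

Let $\mathcal O$ be the open set of $z$ on which all $x_ix_i'$, $v_jw_j$ and $v_j'w_j'$ are negative. Write these numbers as $-\theta_i^2$, $-\omega_j^2$ and $-\omega_j'^2$, with positive *frequencies* $\theta_i,\omega_j,\omega_j'$. Call $z\in\mathcal O$ *regular* if:

- **(R1)** its coordinates are linearly independent over $\mathbb Q$;
- **(R2)** its frequencies are linearly independent over $\mathbb Q$.

Regular points are dense in $\mathcal O$, since only countably many null sets are excluded.

Suppose $z\in\mathcal O$ satisfies (R1). In a guard, $G$ is a product of hyperbolic cosines of distinct variables, one of which occurs in no other guard. So the exponents $\lambda$ of all the $G$'s are real, nonzero and pairwise distinct. Grouped by real part, the eigenvalues of $F(z)$ therefore form clusters of two kinds.

- A *guard cluster* is a triple $\lambda,\lambda\pm i\omega$, where $\omega$ is some $\omega_j$ or $\omega_j'$. Its contribution to $\Phi(tz)$ is
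$$\kappa e^{\lambda t}(1+\cos\omega t),\qquad\kappa>0.\tag{10}$$
- The *core cluster* has real part zero, and its contribution is the sum of the core terms at $tz$. Each of its eigenvalues is $i$ times a signed sum of frequencies. Such a sum contains exactly one unprimed $\omega_j$, namely that of its core term.

At a regular point, (R2) makes all core exponents distinct. So all exponents of all the products are distinct. By (7), the Laplace transform of $\Phi(tz)$ has $N$ poles, counted with order. Lemma 2(i) shows that $A_0+F(z)$ is accessible at every regular point, which proves (i).

If $p$ has no integer zero, then $\Phi\ge f\ge0$ by (9) and Lemma 4. Lemma 2(ii) now proves (iii).

#### B.5 Proof of (ii)

Suppose $p$ has an integer zero. The proof has three steps.

*Step 1.* We choose a base point. By Lemma 4, the open set $\{f<0\}$ is nonempty. Pick $\xi$ in it with $\mathbb Q$-independent coordinates. Choose the remaining variables successively so that (R1) holds and $v_jw_j=v_j'w_j'=-\pi^2$. This is possible because, for a pair $(v,-\pi^2/v)$ or a single variable $\eta$, a rational relation with earlier coordinates excludes only finitely many values.

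The resulting point $z^\circ$ lies in $\mathcal O$, by Lemma 4, and all its frequencies $\omega_j,\omega_j'$ equal $\pi$. At $z^\circ$, every contribution (10) vanishes at $t=\pm1$ and is positive at $t=\pm2$. The core contribution at $t=\pm1$ is
$$\sum_j\sigma_ja_jf_j(\pm\xi)=f(\xi)<0.$$

*Step 2.* We treat the positions between clusters. Order the eigenvalues $\lambda_1,\dots,\lambda_N$ of $F(z^\circ)$ by decreasing real part. Call $j$ a *cut* if $j\in\{0,N\}$ or $\operatorname{Re}\lambda_j>\operatorname{Re}\lambda_{j+1}$.

At a cut, let $Z_+$ and $Z_-$ be the spectral subspaces of the first $j$ and the last $N-j$ eigenvalues. This splitting meets the spectral hypothesis of Lemma 3, and $g_\pm$ are the sums of the corresponding cluster contributions.

At every cut $j<N$, condition (4) fails:

- If the core cluster belongs to $Z_-$, then $g_-(1)=f(\xi)<0$.
- Otherwise $Z_-$ consists of one or more guard clusters. Then $g_-(1)=0$, $g_-(2)>0$ and $g_+(-1)<0$, so the second expression in (4) is negative.

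At every cut $j>0$, condition (5) fails:

- If the core cluster belongs to $Z_+$, then $g_+(-1)<0$.
- Otherwise $g_+(-1)=0$, $g_+(-2)>0$ and $g_-(1)<0$, so the second expression in (5) is negative.

These are finitely many strict inequalities. Near $z^\circ$, the clusters keep their order and their contributions depend continuously on $z$. We can therefore fix a regular point $z$ at which all these failures persist.

*Step 3.* We show that $A_0+F(z)$ is controllable. It is accessible by B.4. If it were not controllable, Lemma 2(iii) would give an index $1\le k\le N$ and cones satisfying (3). By Step 2 and Lemma 3, neither $k-1$ nor $k$ is a cut. So the eigenvalues $\lambda_{k-1},\lambda_k,\lambda_{k+1}$ of $F(z)$ lie in one cluster. Let $\beta\in\mathbb R$ be the sum of the eigenvalues in all earlier clusters.

Suppose it is a guard cluster $\lambda,\lambda\pm i\omega$. The eigenvalues of $F(z)^{[k-1]}$ with maximal real part are $\beta+\lambda$ and $\beta+\lambda\pm i\omega$, each simple. Apply Lemma 3 with $j=k-1$, taking for $Z_+$ the spectral subspace of the earlier clusters together with $\lambda$. Then
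$$g_-(s)=\kappa e^{\lambda s}\cos\omega s+o(e^{\lambda s})\qquad(s\to\infty).$$
This takes negative values, contradicting (4).

Suppose it is the core cluster. For one $j\in\{k-1,k\}$, the first $j$ eigenvalues include an odd number of core eigenvalues. Every eigenvalue of $F(z)^{[j]}$ with maximal real part is then $\beta$ plus a sum of that many core eigenvalues. Its imaginary part is an integer combination of the frequencies, in which the coefficients of the unprimed $\omega$'s have an odd sum. By (R2), it is nonzero. So no eigenvalue with maximal real part is real, contradicting (PF2) for $\mathcal C_j$.

Both cases are impossible, and the drift is controllable. $\blacksquare$

### C. Proof of Theorem 2

Choose an integer polynomial $U(\gamma,y)$ such that solvability of $U(\gamma,y)=0$ in integers $y$ is undecidable as the integer $\gamma\ge1$ varies [21]. Apply Appendix B with $r=1$ and $p=U(\gamma,\cdot)$. We can keep $D$ fixed and take $L=L_0\gamma^{L_1}$ for fixed positive integers $L_0,L_1$.

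Expand (6), treating $\gamma$ as a further indeterminate. This gives (8) with $f_j$ and $\sigma_j$ independent of $\gamma$, and with each $a_j$ equal to a fixed positive integer times a power of $\gamma$. Hence $F(z)$, $b$ and the support of $c$ do not depend on $\gamma$. Only the positive entries in the first row of $A_0$ vary. By B.4 and B.5, the pair is structurally controllable exactly when $U(\gamma,\cdot)$ has an integer zero. $\blacksquare$

### D. Proof of Theorem 3

Take the pattern of Theorem 1 with $r=1$, and let $l_0A_0+F(z)$ be a controllable drift. By Lemma 2(ii), $\Phi(tz)<0$ for some $t\ge0$, so $f(t\xi)<0$ by (9). By Lemma 4, $p$ has an integer zero whose entries are bounded in modulus by twice the ratio $\max_s|l_s|/\min_s|l_s|$ of the drift's coefficients.

Put $\psi(n)=n^4\varphi(n)$. Suppose every structurally controllable pattern in this family had a controllable drift with ratio at most $\psi(n)$. Searching the box $|y_i|\le2\psi(n)$ would then decide whether $p$ has an integer zero. So for some structurally controllable pattern, all controllable drifts have ratio greater than $\psi(n)$. This proves (i).

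The quotient of two independent standard Gaussians exceeds $\psi$ in modulus with probability $(2/\pi)\arctan(1/\psi)<1/\psi$. A colored pattern has at most $n^2$ colors, and hence at most $n^4$ ordered pairs of coefficients. The union bound proves (ii). $\blacksquare$

### E. Proof of Theorem 4

The system Lie algebra is spanned by iterated brackets of length at most $n^2$. If some drift is accessible, then some $n^2\times n^2$ determinant formed from these brackets is a nonzero polynomial in $l=(l_s)$ of degree at most $n^4$. By the Schwartz–Zippel lemma [22], a uniform $l\in\{1,\dots,2n^4\}^d$ then gives an accessible drift with probability at least $1/2$.

For a rational drift, the Lie algebra is computed in polynomial time by repeatedly bracketing with the generators and keeping a linearly independent set of brackets. This proves the first claim.

(i) All controlled terms are traceless, so $\det X(t)=e^{t\operatorname{tr}\mathsf B_0}$. For $t\ge0$, this cannot take values on both sides of $1$.

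(ii) Let $E=E_{ij}\in\mathfrak g_\beta$ with $i\ne j$. For $1\le k\le n-1$, the operator $E^{[k]}$ is nonzero and has square zero. Suppose a proper cone $\mathcal C$ is invariant under $\Lambda^ke^{uE}=I+uE^{[k]}$ for all real $u$. Dividing by $|u|$ and letting $u\to\pm\infty$ gives $E^{[k]}\mathcal C\subseteq\mathcal C\cap(-\mathcal C)=\{0\}$. This is impossible, because $\mathcal C$ spans the space. By Proposition 1, every accessible drift is controllable.

(iii) Theorem 1 and Matiyasevich's theorem reduce the halting problem to $\mathrm{SC}(\mathcal H)$. It remains to show that the positive instances are recursively enumerable.

A *certificate* consists of an accessible drift $A$ with rational coefficients and matrices $g_1,\dots,g_{n-1}$ with two properties:

- each $g_k$ is given as a finite product of factors $e^{tA}$ and $e^{uE}$, with rational $t\ge0$, rational $u$ and $E\in\mathfrak g_\beta$;
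- the spectral radius $\rho_k$ of $\Lambda^kg_k$ satisfies $\det(\rho_kI-\Lambda^kg_k)\ne0$.

These determinants are computable real numbers, so a valid certificate can be confirmed in finite time. By (PF1) and Proposition 1, a certificate implies that $A$ is controllable.

Conversely, let $A$ be a controllable drift. For each $k$, take a diagonal matrix whose entries have strictly decreasing positive moduli and are negative exactly in positions $k$ and $k+1$. It lies in $\mathrm{GL}^+(n)=\mathcal R(I)$. Its $k$-th exterior power has a unique dominant eigenvalue, which is negative, so the determinant condition holds.

This condition is open. Approximating the inputs by piecewise constant ones and using the Lie product formula gives a finite product $g_k$, with rational $t$ and $u$, that satisfies it. The $n-1$ determinant conditions and accessibility all persist under small changes of the coefficients of $A$. These coefficients can therefore be taken rational, and a certificate exists. $\blacksquare$

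## References

[1] X. Wang, B. Li, J.-S. Li, I. R. Petersen and G. Shi, Structural controllability on graphs for drifted bilinear systems over Lie groups, arXiv:2103.12915, 2021.

[2] X. Wang, B. Li, J.-S. Li, I. R. Petersen and G. Shi, Controllability and accessibility on graphs for bilinear systems over Lie groups, *IEEE Trans. Automat. Control* 68, 2023.

[3] C.-T. Lin, Structural controllability, *IEEE Trans. Automat. Control* 19, 1974.

[4] F. Liu and A. S. Morse, A graphical characterization of structurally controllable linear systems with dependent parameters, *IEEE Trans. Automat. Control* 64, 2019.

[5] J. Jia, H. L. Trentelman, N. Charalampidis and M. K. Camlibel, Strong structural controllability of colored structured systems, arXiv:2003.02168, 2020.

[6] A. Tsopelakos, M.-A. Belabbas and B. Gharesifard, Classification of the structurally controllable zero-patterns for driftless bilinear control systems, *IEEE Trans. Control Netw. Syst.* 6, 2019.

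[7] V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, *J. Differential Equations* 12, 1972.

[8] J.-P. Gauthier and G. Bornard, Contrôlabilité des systèmes bilinéaires, *SIAM J. Control Optim.* 20, 1982.

[9] L. A. B. San Martin and P. A. Tonelli, Semigroup actions on homogeneous spaces, *Semigroup Forum* 50, 1995.

[10] E. V. Castelani, J. A. N. Cossich, A. J. Santana and E. C. Viscovini, Invariant cones for semigroups and controllability of bilinear control systems, arXiv:2107.11475, 2021.

[11] A. L. dos Santos and L. A. B. San Martin, A method to find generators of a semi-simple Lie group via the topology of its flag manifolds, arXiv:1504.07271, 2015.

[12] E. D. Sontag, Controllability is harder to decide than accessibility, *SIAM J. Control Optim.* 26, 1988.

[13] M. Kawski, The complexity of deciding controllability, *Systems Control Lett.* 15, 1990.

[14] V. Yu. Protasov, When do several linear operators share an invariant cone?, *Linear Algebra Appl.* 433, 2010.

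[15] J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, Solvability of matrix-exponential equations, *Proc. LICS*, 2016.

[16] D. Richardson, Some undecidable problems involving elementary functions of a real variable, *J. Symbolic Logic* 33, 1968.

[17] M. Laczkovich, The removal of π from some undecidable problems involving elementary functions, *Proc. Amer. Math. Soc.* 131, 2003.

[18] G. C. Wick, The evaluation of the collision matrix, *Phys. Rev.* 80, 1950.

[19] G. Birkhoff, Linear transformations with invariant cones, *Amer. Math. Monthly* 74, 1967.

[20] H. Schneider and M. Vidyasagar, Cross-positive matrices, *SIAM J. Numer. Anal.* 7, 1970.

[21] Yu. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[22] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, *J. ACM* 27, 1980.

[23] P. C. Bell, J.-C. Delvenne, R. M. Jungers and V. D. Blondel, The continuous Skolem–Pisot problem, *Theoret. Comput. Sci.* 411, 2010.
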